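# A Short Proof of a Convergence Rate for Nonparametric Measurement Error Models with Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives an elementary, self-contained proof of the convergence rate stated by Yin and Liu (2015) for a series estimator based on surrogate and validation data. Besides their listed conditions, we assume bounded marginal densities, the usual approximation properties of the basis, and approximate commutation of the integral operator with series truncation. All three follow from premises used in their proof, and an example shows that the last cannot simply be deleted. The argument consists of one algebraic identity and one moment recursion. It covers every dimension and every smoothness index in the original theorem, loses no logarithmic factor, and yields a finite-sample bound in expectation.

## Keywords

Ill-Posed Inverse Problem, Measurement Errors, Series Estimation, Trace Moments, Validation Data

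## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon, \tag{1}$$

in which $g$ is an unknown smooth function and the covariate $X$ is recorded only through a surrogate $W$, with $E(\varepsilon\mid W)=0$. Two independent i.i.d. samples are available: primary data $\{(Y_i,W_i)\}_{i=1}^N$ and validation data $\{(X_j,W_j)\}_{j=N+1}^{N+n}$. Conditioning on $W$ turns (1) into an integral equation $Tg=m$. Yin and Liu [1] estimate $T$ and $m$ by series truncated at $q$ terms, and solve the empirical equation by least squares over a Sobolev ball. Their main result, Theorem 1, is a convergence rate for this estimator.

The same inverse problem arises in instrumental variable regression. There, [2] introduces the sieve measure of ill-posedness and compares the estimator with a sieve approximation of $g$. We use both ideas, as does [1]. A closely related series estimator is studied in [3], and minimax rates are obtained in [4]. A thresholded estimator is treated in [5] under link conditions, and series two-stage least squares is treated in [6] with random matrix inequalities.

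The proof in [1] rests on two lemmas whose proofs are omitted, with a reference to modifications of [2] and [7]. The first is a stability estimate involving the singular values of $T$. The second bounds the error of the estimated operator uniformly over the sieve, and it carries the real difficulty. When the smoothness $s$ is less than half the dimension $d$, a direct variance calculation loses a power of $q$. A direct use of the matrix Bernstein inequality loses a logarithm.

Our proof has two steps. First, one identity shows that the empirical criterion is uniformly close to a criterion that vanishes at the truncation of $g$. This removes the singular value decomposition, the stability lemma and the bias analysis of $m$. Second, we bound the operator error by a trace moment, which we control by adding one observation at a time. No result from series regression, empirical process theory or matrix concentration is invoked.

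The moment inequality in the second step is not new: it follows from the noncommutative Rosenthal inequality [8], and elementary proofs of related inequalities appear in [9] [10]. Expanding a trace one summand at a time is the method of [11], which relies on the Hölder and Araki–Lieb–Thirring inequalities for matrices. Our summands have rank one, so Jensen's inequality is enough. Balancing the two sides of a cross-moment matrix by rescaling is also a known device (see, e.g., [12]).

The hypotheses need one comment. The appendix of [1] uses premises beyond its listed conditions A1–A5, most notably that the basis diagonalizes $T$. We prove the full rate under conditions C1–C3 below, which those premises imply. Under A1–A5 alone the statement is false.

Section 2 recalls the estimator, and Section 3 states the conditions and the theorem. Section 4 gives the counterexample, and Section 5 contains closing comments. The whole proof of the theorem is in the **Appendix**.

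## 2. Methodology

Let $X$ and $W$ take values in $\chi=[0,1]^d$, with joint density $f_{XW}$ and marginal densities $f_X$ and $f_W$. We write $\|\cdot\|$ for the $L_2(\chi)$ norm and for operator norms, $|\cdot|$ for the Euclidean norm, and $\|\varphi\|_X^2=\int_\chi\varphi^2f_X$. Put

$$(T\varphi)(w)=\int_\chi\varphi(x)f_{XW}(x,w)\,\mathrm dx,\qquad m(w)=E(Y\mid W=w)f_W(w),$$

so that $Tg=m$.

Fix an orthonormal basis $\{\phi_k\}_{k\ge1}$ of $L_2(\chi)$ and write $\varphi_k=\langle\varphi,\phi_k\rangle$. Let $P_k$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$, and abbreviate $P=P_q$. With

$$\hat m_k=\frac1N\sum_{i=1}^NY_i\phi_k(W_i),\qquad \hat d_{kl}=\frac1n\sum_{j=N+1}^{N+n}\phi_k(X_j)\phi_l(W_j),$$

define

$$\hat m=\sum_{k\le q}\hat m_k\phi_k,\qquad \hat T_n\varphi=\sum_{k,l\le q}\hat d_{kl}\varphi_k\phi_l.$$

Then $E\hat m=Pm$ and $E\hat T_n=PTP$.

Let $\mathcal H_s$ be the ball of radius $c$ about the origin in the Sobolev space $\mathcal W_2^s(\chi)$, with its usual norm. Let $\mathcal H_{ns}=\{\varphi\in\mathcal H_s:P\varphi=\varphi\}$. The estimator of [1] is

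$$\hat g=\arg\min_{\varphi\in\mathcal H_{ns}}\|\hat T_n\varphi-\hat m\|^2. \tag{2}$$

**Remark 1.** *We take the ball to be closed, so that a minimizer exists, and allow any measurable choice of minimizer. A minimizer over the open ball used in* [1] *also minimizes over its closure, and is therefore covered.*

## 3. Theoretical Properties

The sieve measure of ill-posedness [2] and the commutation defect are

$$\tau_n=\sup_{0\ne\varphi\in\mathcal H_{ns}}\frac{\|\varphi\|}{\|T\varphi\|},\qquad \beta_q=\sup_{\varphi\in\mathcal H_{ns}}\|(PT-TP)(\varphi-g)\|.$$

We suppose that $\tau_n<\infty$, since otherwise there is nothing to prove. The conditions listed in [1] are the following.

**A1.** $(X,W)$ lies in $\chi^2$. The law of $(Y,W)$ has a density relative to the product of its marginals. The support of $W$ is a compact box on which $f_W$ has a positive lower bound.

**A2.** $E(Y^2\mid W)\le c$.

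**A3.** (i) $g\in\mathcal H_s$, where $s>1$; (ii) $m\in\mathcal W_2^r(\chi)$, where $r>1/2$.

**A4.** The orthonormal basis satisfies $\sup_{k,x}|\phi_k(x)|\le B<\infty$.

**A5.** $n/N\to\lambda\in(0,1]$, $q\to\infty$, $q/n\to0$ and $q/N\to0$.

We add three conditions.

**C1.** $f_X\le M$ and $f_W\le M$ for a constant $M$.

**C2.** (i) $\|\varphi-P_k\varphi\|\le c_1k^{-s/d}$ for all $k\ge1$ and $\varphi\in\mathcal H_{ns}\cup\{g\}$, with $c_1$ independent of $q$; (ii) $Pg\in\mathcal H_{ns}$.

**C3.** $\beta_q=O(q^{-r/d})$.

Under C1 the operator $T$ is bounded, since $|\langle T\varphi,\psi\rangle|=|E\varphi(X)\psi(W)|\le M\|\varphi\|\|\psi\|$.

**Remark 2.** *Conditions* C1–C3 *follow from the premises of the appendix of* [1].

- *That appendix takes $T\phi_k=T^*\phi_k=\mu_k\phi_k$ with $1=\mu_1^2\ge\mu_2^2\ge\cdots$. Then $PT=TP$, so* C3 *holds with $\beta_q=0$.*
- *It also follows that $\|T\|=1$. Thus $f_W=T1$ and $f_X=T^*1$ have integral one and norm at most one. Both must equal $1$, which gives* C1.
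- *Equation* (12) *of* [1] *asserts the approximation rate for an arbitrary member of $\mathcal H_s$. By the uniform boundedness principle, this gives* C2(i). *Condition* C2(ii) *is asserted just before Lemma* 1 *of* [1].

*Condition* C3 *also allows non-diagonal operators. It holds whenever $\|T-PTP\|=O(q^{-r/d})$, because $PT-TP=P(T-PTP)-(T-PTP)P$.*

**Theorem 1.** *Assume* A2, A3(i), A4, C1 *and* C2, *and let $1\le q\le n$. Then*

$$E\|\hat g-g\|_X\le C\left\{q^{-s/d}+\tau_n\left[\beta_q+N^{-1/2}q^{1/2}+n^{-1/2}q^{1/2}\right]\right\}, \tag{3}$$

*where $C$ depends only on $s,d,c,c_1,B$ and $M$.*

Markov's inequality now gives the rate in Theorem 1 of [1].

**Corollary 1.** *Under* A1–A5 *and* C1–C3,

$$\|\hat g-g\|_X=O_P\left\{q^{-s/d}+\tau_n\left[q^{-r/d}+N^{-1/2}q^{1/2}+n^{-1/2}q^{1/2}\right]\right\}. \tag{4}$$

*If the basis diagonalizes $T$, as in* [1], *the term $q^{-r/d}$ can be deleted.*

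## 4. A Counterexample

This section only explains why C3 appears; it is not used in the proof of Theorem 1. It is known that projected equations can behave badly when the basis does not fit the operator (see, e.g., [5]). We show that this can happen under A1–A5, C1 and C2, so that (4) fails.

**Example 1:** Take $d=1$, $s=2$, $r=4$ and $N=n$. Use the cosine basis $\phi_{i+1}=e_i$, where $e_0=1$ and $e_i(x)=\sqrt2\cos(i\pi x)$. For $i,j\ge1$ put

$$a_i=\frac1{20i^2},\qquad k_j=2^{3^j},\qquad l_j=k_j^2,\qquad \theta_j=k_j^3\,2^{-l_j}\le\frac12 .$$

Note that $k_j<l_j<k_{j+1}$. Define

$$Te_0=e_0,\qquad Te_{k_j}=a_{l_j}(\theta_je_{k_j}+e_{l_j}),\qquad Te_{l_j}=a_{l_j}e_{k_j},$$

and $Te_i=a_ie_i$ for all other $i$. The kernel $f_{XW}(x,w)=\sum_ie_i(x)(Te_i)(w)$ differs from $1$ by at most $6\sum_ia_i<1/2$. It is therefore a density, and its marginals are uniform.

Let $g=\sum_j2^{-l_j}e_{l_j}$, and let $\varepsilon$ be standard normal and independent of $(X,W)$. Both $g$ and $Tg$ are infinitely differentiable, so A1–A4 and C1 hold for large $c$. Condition C2 follows from Parseval's identity, since the cosines are also orthogonal in $\mathcal W_2^2$.

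Fix $q=l_j$. The range of $P$ contains $e_{k_j}$ but not $e_{l_j}$. The blocks of $T$ act on mutually orthogonal subspaces, and those meeting the range of $P$ have singular values at least $a_q/2$. Hence $\tau_n\le40q^2$. Moreover, $PT$ is invertible on the range of $P$, and

$$PT(g-Pg)=2^{-l_j}a_{l_j}e_{k_j}=PT(k_j^{-3}e_{k_j}).$$

The solution of $PT\varphi=Pm$ in that range is thus $\varphi^*=Pg+k_j^{-3}e_{k_j}$. If $c$ is large enough, $\varphi^*$ is interior to $\mathcal H_{ns}$ for every $j$. By the law of large numbers, $\hat g\to\varphi^*$ in probability as $n\to\infty$ with $q$ fixed.

Since $\langle g,e_{k_j}\rangle=0$, we have $\|\varphi^*-g\|_X\ge k_j^{-3}=q^{-3/2}$. We can therefore choose increasing integers $n_j\ge l_j^9$ such that, for $q=l_j$ and every $n\ge n_j$,

$$\Pr\left\{\|\hat g-g\|_X\ge\tfrac12q^{-3/2}\right\}\ge\tfrac12.$$

Now set $q=l_j$ for $n_j\le n<n_{j+1}$. Then A5 holds, while the rate in (4) is $O(q^{-2})$. Hence (4) fails.

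## 5. Discussion

Under C1–C3, the rate of [1] reduces to identity (8) below and two moment bounds. Beyond the support assumption, A1 is not used. Neither is the smoothness of $m$ or the limit of $n/N$.

Our result concerns the constrained estimator (2). The matrix formula in Remark 1 of [1] agrees with (2) when its output lies in the Sobolev ball. We do not treat the extension in Theorem 2 of [1] to covariates measured without error.

## References

[1] Yin, Z.H. and Liu, F. (2015) Estimation of Nonparametric Multiple Regression Measurement Error Models with Validation Data. *Open Journal of Statistics*, **5**, 808-819.

[2] Blundell, R., Chen, X. and Kristensen, D. (2007) Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves. *Econometrica*, **75**, 1613-1669.

[3] Horowitz, J.L. (2011) Applied Nonparametric Instrumental Variables Estimation. *Econometrica*, **79**, 347-394.

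[4] Chen, X. and Reiss, M. (2011) On Rate Optimality for Ill-Posed Inverse Problems in Econometrics. *Econometric Theory*, **27**, 497-521.

[5] Johannes, J. and Schwarz, M. (2012) Partially Adaptive Nonparametric Instrumental Regression. arXiv:1003.3128.

[6] Chen, X. and Christensen, T.M. (2018) Optimal Sup-Norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression. *Quantitative Economics*, **9**, 39-84.

[7] Newey, W.K. (1997) Convergence Rates and Asymptotic Normality for Series Estimators. *Journal of Econometrics*, **79**, 147-168.

[8] Junge, M. and Xu, Q. (2007) Noncommutative Burkholder/Rosenthal Inequalities II: Applications. arXiv:0705.1952.

[9] Mackey, L., Jordan, M.I., Chen, R.Y., Farrell, B. and Tropp, J.A. (2012) Matrix Concentration Inequalities via the Method of Exchangeable Pairs. arXiv:1201.6002.

[10] Tropp, J.A. (2015) The Expected Norm of a Sum of Independent Random Matrices: An Elementary Approach. arXiv:1506.04711.

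[11] Boedihardjo, M.T. (2015) Maximum Moments of Sum of Independent Random Matrices. arXiv:1510.01623.

[12] Chen, J. and Sanz-Alonso, D. (2026) Concentration Inequalities for Sample Cross-Covariances. arXiv:2605.16733.

## Appendix

### Proof of Theorem 1

Below, $C$ denotes constants depending only on $s,d,c,c_1,B,M$, and $\preceq$ is the positive semidefinite order.

**Lemma 1.** *Let $p\ge4$ be even. Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. random vectors with $|\xi|^2\le L$ and $E\xi\xi^{\mathrm T}\preceq\operatorname{diag}(\gamma_k)$. Then*

$$E\Big\|\sum_{j=1}^n(\xi_j\xi_j^{\mathrm T}-E\xi\xi^{\mathrm T})\Big\|^p\le2^pe^{2^p}R,\qquad\text{where } R=\sum_k(nL\gamma_k)^{p/2}+nL^p.$$

**Proof.** Let $S_j=\sum_{i\le j}\sigma_i\xi_i\xi_i^{\mathrm T}$, where the $\sigma_i$ are independent fair signs. Let $\xi'_j$ be independent copies of the $\xi_j$. By Jensen's inequality and symmetry, the left side is at most

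$$E\Big\|\sum_j\sigma_j(\xi_j\xi_j^{\mathrm T}-\xi'_j{\xi'_j}^{\mathrm T})\Big\|^p\le2^pE\|S_n\|^p\le2^pE\operatorname{tr}S_n^p.$$

Write $S=S_{j-1}$ and $\xi=\xi_j$, and expand $\operatorname{tr}(S+\sigma_j\xi\xi^{\mathrm T})^p$ into $2^p$ terms. One term is $\operatorname{tr}S^p$. The terms with exactly one factor $\xi\xi^{\mathrm T}$ have mean zero. By cyclicity of the trace, a term with $i\ge2$ such factors equals

$$\pm\prod_{\nu=1}^i\xi^{\mathrm T}S^{a_\nu}\xi,\qquad a_\nu\ge0,\quad a_1+\dots+a_i=p-i.$$

For $\xi\ne0$, put $\rho=|\xi|^2$ and define $t\ge0$ by $\xi^{\mathrm T}S^{p-2}\xi=\rho t^{p-2}$. Jensen's inequality in an eigenbasis of $S$ gives $|\xi^{\mathrm T}S^a\xi|\le\rho t^a$ for $0\le a\le p-2$. The term is therefore at most

$$\rho^it^{p-i}\le\rho^2\max(t,\rho)^{p-2}\le L\,\xi^{\mathrm T}S^{p-2}\xi+L^p. \tag{5}$$

For $\alpha\ge0$ and real $x$ we have $\alpha x^{p-2}\le x^p+\alpha^{p/2}$, as one sees by comparing $x^2$ with $\alpha$. Hence $\alpha S^{p-2}\preceq S^p+\alpha^{p/2}I$. Apply this to the $k$th diagonal entry with $\alpha=nL\gamma_k$. Since $S^{p-2}\succeq0$, the mean of the right side of (5), given $S$, is at most

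$$\frac1n\Big\{\sum_knL\gamma_k(S^{p-2})_{kk}+nL^p\Big\}\le\frac1n\left(\operatorname{tr}S^p+R\right).$$

Thus $u_j=E\operatorname{tr}S_j^p+R$ satisfies $u_0=R$ and $u_j\le(1+2^p/n)u_{j-1}$. It follows that $u_n\le e^{2^p}R$. □

**Lemma 2.** *Under* A4, C1 *and* C2(i), *for $q\le n$,*

$$E\sup_{\varphi\in\mathcal H_{ns}}\|(\hat T_n-PT)\varphi\|\le C(q/n)^{1/2}.$$

**Proof.** Fix an even $p\ge6$ such that $b=2/p<s/d$. Since $k^{2b}\le C(1+\sum_{i<k}i^{2b-1})$, condition C2(i) gives, for $\varphi\in\mathcal H_{ns}$,

$$\sum_kk^{2b}\varphi_k^2\le C\Big(\|\varphi\|^2+\sum_{i\ge1}i^{2b-1}\|\varphi-P_i\varphi\|^2\Big)\le C. \tag{6}$$

Consider the vector

$$\xi=\Big(\big(k^{-b}\phi_k(X)\big)_{k\le q},\ \big(q^{-b}\phi_l(W)\big)_{l\le q}\Big)\in\mathbb R^{2q}.$$

Let $G$ be the average of $\xi\xi^{\mathrm T}-E\xi\xi^{\mathrm T}$ over the validation sample. The lower left block of $G$ has $(l,k)$ entry $q^{-b}k^{-b}(\hat d_{kl}-E\hat d_{kl})$. It maps $(k^b\varphi_k)_{k\le q}$ to the coefficient vector of $q^{-b}(\hat T_n-PT)\varphi$. By (6),

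$$\sup_{\varphi\in\mathcal H_{ns}}\|(\hat T_n-PT)\varphi\|\le Cq^b\|G\|. \tag{7}$$

We now apply Lemma 1. By A4 and $2b\le2/3$, we may take $L=4B^2q^{1-2b}$. By C1,

$$E\{\varphi(X)+\psi(W)\}^2\le2M(\|\varphi\|^2+\|\psi\|^2)\qquad\text{for all }\varphi,\psi\in L_2(\chi).$$

So we may take $\gamma_k=2Mk^{-2b}$ and $\gamma_{q+k}=2Mq^{-2b}$ for $k\le q$. Because $bp=2$ and $q\le n$,

$$\frac{R}{(nL)^{p/2}}=(2M)^{p/2}\Big(\sum_{k\le q}\frac1{k^2}+\frac1q\Big)+\frac{(2B)^p}{q}\Big(\frac qn\Big)^{p/2-1}\le C.$$

Hence $E\|G\|\le CR^{1/p}/n\le C(L/n)^{1/2}\le Cq^{-b}(q/n)^{1/2}$. Together with (7), this proves the lemma. □

**Proof of Theorem 1.** Since $m=Tg$, every $\varphi\in\mathcal H_{ns}$ satisfies

$$(\hat T_n\varphi-\hat m)-T(\varphi-Pg)=(\hat T_n-PT)\varphi-(\hat m-Pm)+(PT-TP)(\varphi-g). \tag{8}$$

Let $\eta$ be the supremum over $\mathcal H_{ns}$ of the norm of either side. By A2 and A4,

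$$E\|\hat m-Pm\|^2=\sum_{k\le q}\operatorname{Var}(\hat m_k)\le cB^2q/N.$$

With Lemma 2, this gives

$$E\eta\le\beta_q+C\left\{(q/N)^{1/2}+(q/n)^{1/2}\right\}. \tag{9}$$

By C2(ii), $Pg$ is a competitor in (2). Using (8) first at $\hat g$ and then at $Pg$, we obtain

$$\|T(\hat g-Pg)\|\le\|\hat T_n\hat g-\hat m\|+\eta\le\|\hat T_nPg-\hat m\|+\eta\le2\eta.$$

The set $\mathcal H_{ns}$ is convex and symmetric, so it contains $(\hat g-Pg)/2$. The definition of $\tau_n$ then gives $\|\hat g-Pg\|\le2\tau_n\eta$. By C1 and C2(i),

$$\|\hat g-g\|_X\le M^{1/2}\left(c_1q^{-s/d}+2\tau_n\eta\right).$$

Taking expectations and using (9) proves (3). □

**Remark 3.** *If $s>d/2$, which* A3 *guarantees for $d\le2$, even Lemma* 1 *is unnecessary. Inequality* (6) *holds for any fixed $b\in(1/2,s/d)$, and Lemma* 2 *then follows from the Cauchy–Schwarz inequality:*

$$E\sup_{\varphi\in\mathcal H_{ns}}\|(\hat T_n-PT)\varphi\|^2\le C\sum_{k,l\le q}k^{-2b}\operatorname{Var}(\hat d_{kl})\le Cq/n.$$
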